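# The No Free Lunch Theorem by Solving for the Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpened No Free Lunch theorem concerns deterministic non-repeating blackbox search on a finite domain and codomain. It states that all algorithms perform equally over a set of functions, under every overall measure, if and only if that set is closed under permutation. A short proof is given directly from the definitions. The observed values are held fixed, and the equations describing a run are solved for the function being searched. Both directions of the theorem are read from the solution, with no counting argument, no duality, and no earlier No Free Lunch result.

## 1 Introduction

Informally, No Free Lunch says that a search algorithm gains nothing from its choice of points when the objective values could have been arranged in any way. Wolpert and Macready [13] and Radcliffe and Surry [8] established this for the set of all functions between two finite sets. Schumacher, Vose and Whitley [11] sharpened the result by showing that the sets over which it holds are exactly those closed under permutation.

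The proofs known to me treat the two directions separately. Equality of performance has been obtained by induction [13] [2], by matching functions with sequences of observed values [8] [10] [3] [9], and by counting in decision trees [6]; see [7] for a survey. The converse is obtained in [11] from a duality between permuted algorithms and permuted functions. Igel and Toussaint [5] gave a shorter converse that compares two fixed enumerations of the search space (see also [4, Proposition 14]).

This paper proves both directions in one argument, using two borrowed ideas. The first is to prescribe the values an algorithm will see and let the function be determined afterwards. It underlies the proof of Radcliffe and Surry [8] and the adversary argument of Culberson [1], and it is closely related to English's view of search as a permutation of the set of functions [3]. The second is the use of fixed enumerations [5]. The contribution is to keep the formula for the resulting function and use it as an equivalence. That one formula replaces the separate existence, uniqueness and converse arguments.

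## 2 Blackbox Search Framework

This section recalls the model of [11]. Only definitions are taken from that paper.

### 2.1 Definitions

Let $\mathcal X$ and $\mathcal Y$ be finite nonempty sets, and label the points of the search space so that $\mathcal X=\{0,\ldots,N-1\}$. A sequence of length $N$ is then the same thing as a function on $\mathcal X$. In particular, a sequence of $N$ values is an element of $\mathcal Y^{\mathcal X}$, and a sequence of $N$ distinct points is a permutation of $\mathcal X$.

A *trace* is a sequence of pairs from $\mathcal X\times\mathcal Y$ whose first components are distinct. A deterministic non-repeating blackbox search algorithm $A$, called an *algorithm* below, is specified by a *search operator* $g$. This assigns to each trace of size less than $N$ a point not yet in the trace. The *run* of $A$ on $f:\mathcal X\to\mathcal Y$ is the pair of sequences $x,y$ defined recursively, for $0\le i<N$, by

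$$x_i=g\big(\langle (x_0,y_0),\ldots,(x_{i-1},y_{i-1})\rangle\big), \tag{1}$$

$$y_i=f(x_i). \tag{2}$$

The *performance vector* of the run is $V(A,f)=y$.

The *permutations of* $f$ are the functions $f\circ\sigma^{-1}$, where $\sigma$ is a permutation of $\mathcal X$. A set $F\subseteq\mathcal Y^{\mathcal X}$ is *closed under permutation* if it contains all permutations of its members.

### 2.2 No Free Lunch Results

Let $V(A,F)$ be the collection of vectors $V(A,f)$ with $f\in F$. An *overall measure* is a real-valued function of this collection. Measures that examine only the first $m$ steps are included, since they may discard the remaining entries of each vector.

A *No Free Lunch result holds over* $F$ if every overall measure gives the same value for all algorithms. The indicator of any particular collection is an overall measure, so this says precisely that $V(A,F)$ does not depend on $A$.

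The collection may be read as a set or as a multiset. The proof below applies to both readings.

## 3 Proving the Sharpened No Free Lunch

**NFL** ([11]): Let $F\subseteq\mathcal Y^{\mathcal X}$. Closure of $F$ under permutation is necessary and sufficient for a No Free Lunch result over $F$.

**Proof:** Fix $y\in\mathcal Y^{\mathcal X}$. Equation (1) does not mention $f$, so for each algorithm $A$ it determines a sequence $x$, term by term, from $y$ alone. Since $A$ never repeats a point, $x$ is a permutation. What remains for $V(A,f)=y$ is equation (2), which says $y=f\circ x$. Hence

$$V(A,f)=y\iff f=y\circ x^{-1}. \tag{3}$$

Thus $y$ occurs in $V(A,F)$ once if $y\circ x^{-1}\in F$, and otherwise not at all.

As $A$ varies, $x$ ranges over all permutations, because an algorithm may visit the points in any fixed order. So all algorithms agree on the occurrence of $y$ if and only if $F$ contains all permutations of $y$ or none of them. This holds for every $y$ if and only if $F$ is closed under permutation. □

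## 4 Consequences of the Formula

Several familiar statements, some of which serve as inputs to the proof in [11], now follow from (3). Write $x_{A,y}$ for the permutation that (1) determines from $A$ and $y$.

If $F$ is closed under permutation, then $y\circ x_{A,y}^{-1}\in F$ exactly when $y\in F$. Therefore

$$V(A,F)=F,$$

with each vector occurring once. The case $F=\mathcal Y^{\mathcal X}$ is the original No Free Lunch theorem for deterministic algorithms. Also, given algorithms $A,B$ and a function $f$, applying (3) to $B$ and $y=V(A,f)$ yields a unique $h$ with $V(B,h)=V(A,f)$. This gives both the statement called NFL2 in [11] and the uniqueness result of [10].

The weighted theorem of Streeter [12], Igel and Toussaint [5], and English [3] follows in the same way.

**COROLLARY** ("Weights"): Let $W:\mathcal Y^{\mathcal X}\to\mathbb R$. The sum $\sum_f W(f)M(V(A,f))$ is independent of $A$ for every $M:\mathcal Y^{\mathcal X}\to\mathbb R$ if and only if every function has the same weight as its permutations.

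**Proof:** By (3), the sum equals

$$\sum_y W(y\circ x_{A,y}^{-1})\,M(y).$$

This is independent of $A$ for every $M$ exactly when each coefficient $W(y\circ x_{A,y}^{-1})$ is. As $A$ varies, $x_{A,y}$ ranges over all permutations. □

## 5 An Example

Let $N=3$ and $\mathcal Y=\{0,1\}$. Suppose $A$ begins at point 1. It continues with points $0,2$ if it sees the value 0, and with points $2,0$ if it sees the value 1. For the three needle-in-a-haystack vectors, (1) and (3) give the following.

| prescribed $y$ | forced order $x$ | function $y\circ x^{-1}$ |
|---|---|---|
| $\langle1,0,0\rangle$ | $\langle1,2,0\rangle$ | $\langle0,1,0\rangle$ |
| $\langle0,1,0\rangle$ | $\langle1,0,2\rangle$ | $\langle1,0,0\rangle$ |
| $\langle0,0,1\rangle$ | $\langle1,0,2\rangle$ | $\langle0,0,1\rangle$ |

Adaptivity lets the order differ between rows, but in each row the function is a permutation of $y$. Over the set of all three needle functions, $A$ therefore generates each vector once.

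If $\langle0,1,0\rangle$ is removed from that set, $A$ no longer generates $\langle1,0,0\rangle$. The enumeration $0,1,2$ still does, so the No Free Lunch result fails.

## 6 Comparison with Earlier Proofs

The proof in [11] imports NFL2, the theorem for the set of all functions, and the injectivity of $f\mapsto V(A,f)$. It then defines permutations of algorithms, proves a theorem about their traces by induction, derives duality, and proves one lemma for each direction. Section 3 uses none of these.

A more demanding comparison is with the shortest proof I can assemble from the literature, which has four steps.

1. The map $f\mapsto V(A,f)$ is injective, as is seen by comparing the runs on two functions [10].
2. The vector $V(A,f)$ is a rearrangement of $f$, so this map sends a closed set $F$ into itself [3].
3. An injection of a finite set into itself is onto, so $V(A,F)=F$.
4. If $F$ is not closed, choose a member and a missing permutation of it, construct two enumerations, and verify that some vector is generated by only one of them [5].

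The present proof keeps three elementary facts already used in these steps: the values determine the points visited, those points form a permutation, and every fixed order is an algorithm. It needs nothing further. Because (3) names the one function that produces $y$, there are no two runs to compare and no cardinality argument. Because the remaining steps are equivalences, there is no counterexample to construct and verify. The constructive approach of [8] also avoids cardinality, but as used in [11] it supplies only existence, leaving uniqueness and the converse to other arguments.

The saving is in the structure of an argument whose ingredients are known. My descriptions of [1], [2], [3], [6], [8], [9], [10] and [12] rest on the accounts in [7] and [11] and on recollection, and no priority is claimed for (3) taken by itself.

## 7 Conclusions

Once a performance vector is fixed, a deterministic non-repeating algorithm on a finite domain visits the points in a fixed order. Exactly one function produces that vector, namely the vector rearranged according to that order. Since every order is possible, all algorithms generate the same vectors over a set of functions exactly when the set is closed under permutation.
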